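# A Truthful Additive Approximation Scheme for Demand Response Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DR-VCG mechanism of Meir, Ma and Robu, consumers bid on published penalty contracts. Honest bidding and honest preparation are dominant strategies, but the resulting combination of cost and reliability can be far from optimal.

We introduce DR-Menu, a randomized mechanism with the same bidding format, which keeps these incentive guarantees for every outcome of its coins. Suppose that consumers are risk neutral, their reductions are independent, and missing a target of $M$ units costs at most $V$. Then the expected social cost of DR-Menu is within $\varepsilon V$ of what a planner could achieve by knowing all types and dictating all efforts. For fixed $\varepsilon$, the number of contracts and the running time are polynomial in $M$ and the number of consumers. We also show that no deterministic truthful mechanism with finitely many individual contracts has this guarantee for small $\varepsilon$, and that with polynomially many contracts the guarantee cannot be made multiplicative.

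## 1 Introduction

A grid that buys reductions in consumption cares about their total, but signs contracts with individuals. Each consumer knows her own costs, prepares in private, and may still fail to deliver. Her effort is worth little if the others are sure to reach the target, and also if they are sure to miss it by far. The grid must therefore coordinate efforts that it cannot see.

**The DR-VCG mechanism.** Meir, Ma and Robu [2017] let the grid publish penalty contracts, select a valid set with the smallest sum of bids $SB^*$, and pay VCG rewards. Their main theorem (Theorem 2) states that truthful bids and optimal investment are dominant strategies, and that participation is individually rational. Their mechanism takes time polynomial in the target $M$. When all contracts have the same fixed penalty $f$, it misses the target with probability at most $SB^*/f$.

These results do not compare the outcome with the best achievable one. The authors leave the choice of contracts, and its effect on reliability and expenses, for future research.

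**Contribution.** We add near-optimality to the three conclusions of that theorem (Theorem 2 below). As in DR-VCG, an agent reports only one number per contract, and her penalty depends only on her own reduction. Under independent reductions, the expected sum of preparation costs and shortfall losses is at most $OPT+\varepsilon V$, where $OPT$ is the first-best value and $V$ bounds the loss. The target is not relaxed, and no prior on types is needed. The bound $SB^*/f$ is retained up to an inverse-polynomial term.

No choice of contracts gives DR-VCG this guarantee. Every deterministic truthful mechanism with finitely many contracts has error above $V/1000$ on some two-agent instance (Theorem 6), and lotteries over DR-VCG mechanisms also fail (Proposition 7). Further, the degree of our polynomial must grow with $1/\varepsilon$, and the error must be additive (Proposition 8).

**Related Work.** Ma et al. [2016; 2017] meet a reliability target in dominant strategies, and evaluate cost by simulation. Satchidanandan et al. [2022] obtain long-run efficiency in a repeated market where consumers report distributions. Conditioning a VCG-like payment on an agent's own success goes back to Porter et al. [2008], whose mechanisms ask for full types. Castiglioni et al. [2023] combine hidden actions with private types, and maximize the principal's utility under an explicitly given prior.

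Several of our tools have precedents. Random perturbations are used for isolation by Mulmuley et al. [1987], and for truthful approximation by Dughmi and Roughgarden [2014] and Vöcking [2012]. Vöcking also lets different bidders face different maximizers. Our approximation of the loss combines the Fourier method of Li and Deshpande [2011], the use of anti-concentration to keep a threshold exact [De, 2018; De et al., 2025], and the rounding of monotone branching programs [Meka and Zuckerman, 2013].

The closest work remains that of Meir et al. [2017]. The new step is to coordinate hidden efforts, with exact incentives, from finitely many bids.

## 2 Model

There are $n$ risk-neutral agents and an integer target $M$. Agent $i$ reduces $X_i\in\{0,\dots,M\}$ units, where larger reductions are recorded as $M$. Her private *type* is a set of hidden *actions*. Action $a$ has a cost $c(a)\ge0$ and gives $X_i$ a distribution $p_a$. Some action is free. Given the actions, the $X_i$ are independent. For a function $F$ of the reduction, we write $F(p)$ for its expectation under $p$.

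If the total reduction is $s$, the grid loses $L(s)\in[0,V]$. The function $L$ is known and nonincreasing, and vanishes for $s\ge M$. The main case is the *threshold loss* $V\cdot\mathbf 1[s<M]$. The *social cost* of an action profile is
$$SC(\mathbf a)=\sum_i c(a_i)+E\Big[L\Big(\sum_iX_i\Big)\Big].$$
Let $OPT$ be its infimum, and let $OPT_{-i}$ be the infimum when $i$ is absent. All constructions and proofs use units in which $V=1$.

**Example 1 (Running example).** Let $n=M=2$, with the threshold loss. Agent $i$ can idle for free and reduce nothing, or work at cost $c_i$ and reduce one unit with probability $p_i$. Both should work if $c_1+c_2<p_1p_2$, and otherwise neither should. Near equality it matters little which of these two plans is chosen, but the agents must follow the same one.

### 2.1 Contracts

A contract is a penalty function $F$ of the agent's own reduction, and is accepted in return for an upfront reward. Its true cost to agent $i$ is
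$$C_i^*(F)=\min_a\,\big(c(a)+F(p_a)\big).$$
As in Meir et al., the minimum is assumed to be attained, and we call a minimizer a *best response*. We allow negative penalties for convenience. Adding the same constant to a penalty, its bid and its reward removes them.

**Certificates.** Our contracts come from upper bounds on the loss that factor over agents. Each agent gets a *label* $\ell_i\in\{\bot,0,\dots,M\}$, which plays the role of a commitment. The label $\bot$ means that she is ignored, and counts as $0$ in sums.

A *certificate* $\theta$ of width $d$ and bound $\Gamma\ge1$ consists of an integer $b$, a row vector $u$, a column vector $v$, and real $d\times d$ matrices $A(\ell,x)$ with $A(\bot,x)=I$. Labels are *valid* if $\sum_i\ell_i=b$. We require:

- **(C1)** For all valid labels and all reductions $\mathbf x$,
$$g(\mathbf x):=uA(\ell_1,x_1)\cdots A(\ell_n,x_n)v\ \ge\ L\Big(\sum_ix_i\Big).$$
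- **(C2)** The Euclidean norms of $u$ and $v$, and the operator norm of every product of at most $n$ of the matrices, are at most $\Gamma$.

By convexity, (C2) also holds for products of averaged matrices $A(\ell,p)$. By independence, $E[g]=uA(\ell_1,p_1)\cdots A(\ell_n,p_n)v$ when $X_i\sim p_i$.

**Example 2.** Take $M\le b\le nM$, $u=(1,0)$, $v=(0,1)^\top$ and
$$A(\ell,x)=\begin{pmatrix}1&\mathbf 1[x<\ell]\\0&1\end{pmatrix}.$$
Then $g$ counts the broken commitments. This is the union bound behind the guarantee $SB^*/f$.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is a family $\Theta$ of $(2nM)^{\mathrm{poly}(1/\varepsilon)}$ certificates, depending only on $n,M,L,\varepsilon$, with $d=\mathrm{poly}(1/\varepsilon)$ and $\Gamma=2dn^2$, that has the following property. For any independent $X_1,\dots,X_n$, some $\theta\in\Theta$ and valid labels satisfy*
$$E[g]\le E\Big[L\Big(\sum_i X_i\Big)\Big]+\varepsilon.$$
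*Any agent with $X_i\equiv0$ may be labeled $\bot$. All entries can be computed to any precision in polynomial time.*

The proof is in Appendix A.1. We add the certificates of Example 2 to $\Theta$, and pad all certificates to a common width.

### 2.2 The DR-Menu Mechanism

Fix rational $\varepsilon,\eta\in(0,1)$. Let $T$ be the least power of two with $T\ge56\Gamma^5n(M+1)/\eta$, and put
$$h=\frac{\eta}{4nT},\qquad \Delta=\frac h{4T},\qquad \kappa=\frac{\Delta}{12n\Gamma^4}.$$
Let $[z]$ be a fixed rounding of a vector $z$ to $(\kappa/d)\mathbb Z^d$, with $\|[z]-z\|\le\kappa$. The *net* consists of the points of this lattice with norm at most $2\Gamma^2$. A *test distribution* on $\{0,\dots,M\}$ has at most $d^2+1$ atoms, whose probabilities are multiples of $1/\lceil(d^2+1)\Gamma/\kappa\rceil$.

**Step 1: contracts.** For each $i$ and $x$, draw a surcharge $\xi_i(x)$ independently and uniformly from $\{h,2h,\dots,Th\}$. An *index* is a tuple $j=(\theta,\ell,\sigma,\sigma')$, where the row $\sigma$ and the column $\sigma'$ are in the net. Let $f_j(x)$ be a rational number within $\kappa$ of $\sigma A(\ell,x)\sigma'$. The grid publishes the contracts $F_{ij}=f_j+\xi_i$, and agent $i$ bids $B_{ij}$ on each $F_{ij}$.

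**Step 2: imputed costs.** For each agent $k$, certificate $\theta$, label $\ell$ and test distribution $q$, set
$$\hat c_k(\theta,\ell,q)=\max_{j=(\theta,\ell,\cdot,\cdot)}\big(B_{kj}-f_j(q)\big).$$

**Step 3: menus.** A *scenario* for $i$ consists of a certificate $\theta$, valid labels, and test distributions $q_k$ for $k\ne i$. Its price is $\sum_{k\ne i}\hat c_k(\theta,\ell_k,q_k)$. With $A_k=A(\ell_k,q_k)$, the scenario *leads to* the index $(\theta,\ell_i,\sigma,\sigma')$, where
$$\sigma=[\cdots[[u]A_1]\cdots A_{i-1}],\qquad \sigma'=[A_{i+1}\cdots[A_n[v]]\cdots].$$
Let $J_i$ be the set of indices reached in this way. For $j\in J_i$, let $D_{ij}$ be the lowest price of a scenario leading to $j$.

**Step 4: assignment.** Set
$$H_i=\min_{j\in J_i}\big(D_{ij}+\max_xF_{ij}(x)\big),\qquad r_{ij}=H_i-D_{ij}.$$
Agent $i$ receives contract $F_{ij}$ and reward $r_{ij}$, for an index $j\in J_i$ that maximizes $r_{ij}-B_{ij}$.

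Each vector in Step 3 involves at most $n$ roundings. By (C2), it is within $n\Gamma\kappa\le\Gamma^2$ of the unrounded product, so it belongs to the net. Also, $J_i$ is nonempty because Example 2 supplies a scenario.

## 3 Analysis

An agent is *honest* if she bids $B_{ij}=C_i^*(F_{ij})$ for all $j$ and then plays a best response to her contract.

**Theorem 2.** *In the model of Section 2, DR-Menu has the following properties.*

1. *The number of contracts is $(2nM/\eta)^{\mathrm{poly}(1/\varepsilon)}$. So is the running time, up to a polynomial in the bit length of the input numbers.*
2. *For every outcome of the coins, truthful bidding and best-response effort are dominant, and an honest agent has nonnegative expected utility.*
3. *If all agents are honest then, however they break ties,*
$$E[SC]\le OPT+(\varepsilon+\eta)V.$$
*Also $E[SC]\le SB^*+\eta V$, where $SB^*$ is the optimal sum of bids in DR-VCG with any set of fixed-penalty contracts of penalty $V$.*
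4. *If all agents are honest, the expected utility of agent $i$ is at most $OPT_{-i}-OPT+(\varepsilon+\eta)V$.*

We prove parts 1 and 2 here, and parts 3 and 4 in Section 4.

**Complexity.** Since $1/\kappa$ is polynomial in $n,M,1/\varepsilon,1/\eta$, the numbers of certificates, net points and test distributions are within the stated bound. Steps 1, 2 and 4 are enumerations.

For Step 3, fix $i$ and $\theta$, and process agents $1,\dots,i-1$ by dynamic programming. A state records the sum of labels and the current rounded vector, and stores the lowest price of reaching them. Process agents $n,\dots,i+1$ in the same way. Then $D_{ij}$ is the least total price of two final states whose vectors are $\sigma,\sigma'$ and whose label sums add up to $b-\ell_i$. This proves part 1.

### 3.1 Incentives

*Proof of part 2.* Fix the coins and the other agents' bids. Then $J_i$ and the rewards $r_{ij}$ do not depend on the bids of $i$. If she ends up with index $j$ and takes action $a$, her expected utility is
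$$r_{ij}-c(a)-F_{ij}(p_a)\le\max_{j'\in J_i}\big(r_{ij'}-C_i^*(F_{ij'})\big),$$
whatever actions the others take. Honest behavior attains the right-hand side. At the index defining $H_i$, the reward equals the largest penalty. Since she has a free action, the right-hand side is nonnegative. ∎

## 4 Reliability and Expenses

The menus are computed separately, and different agents may choose from different scenarios. We show that each agent follows some nearly optimal plan, and that the surcharges make all such plans nearly agree.

### 4.1 Individual choices

A *plan* $\pi$ consists of a certificate, valid labels and an action profile $\mathbf a$. Define
$$\mathrm{val}_\xi(\pi)=\sum_k\big(c(a_k)+\xi_k(p_{a_k})\big)+E[g],\qquad W(\xi)=\inf_\pi\mathrm{val}_\xi(\pi).$$
For $\xi\ge0$, condition (C1) gives $\mathrm{val}_\xi(\pi)\ge SC(\mathbf a)$. Call $\pi$ *good* if $\mathrm{val}_\xi(\pi)\le W(\xi)+2\Delta$.

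**Proposition 3.** *Suppose that the agents other than $i$ bid truthfully. Let $a$ be any action, not necessarily available to $i$, and put $\Phi(j,a)=D_{ij}+c(a)+F_{ij}(p_a)$.*

*(a) For every plan $\pi$ with $a_i=a$, some $j\in J_i$ with label $\ell_i$ has $\Phi(j,a)\le\mathrm{val}_\xi(\pi)+\Delta$.*

*(b) For every $j\in J_i$, some plan $\pi$ with $a_i=a$ has $\mathrm{val}_\xi(\pi)\le\Phi(j,a)+\Delta$.*

The proof is in Appendix A.2. The point of (b) is that test distributions need not be available to anyone, but can be replaced one at a time by actual best responses.

The index and action of an honest agent jointly minimize $\Phi$ over $J_i$ and her available actions. By (a), the minimum is at most $W(\xi)+\Delta$. By (b), her action therefore belongs to a good plan.

### 4.2 Coordination

**Proposition 4.** *Let $\lambda_{ix}(\xi)$ be the supremum of $|p_{a_i}(x)-p_{a_i'}(x)|$ over pairs of good plans. Then $E_\xi[\lambda_{ix}]\le2/T$.*

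*Proof.* Let $e$ be the unit vector of coordinate $(i,x)$. Evaluating a good plan at $\xi\pm he$ gives $W(\xi\pm he)\le W(\xi)+2\Delta\pm hp_{a_i}(x)$. Hence
$$\frac{W(\xi+he)-W(\xi)-2\Delta}{h}\le p_{a_i}(x)\le\frac{W(\xi)-W(\xi-he)+2\Delta}{h}.$$
This interval is the same for all good plans. Fix the other coordinates, and let $W_m$ be the value of $W$ at $\xi_i(x)=mh$. The average length of the interval over $m=1,\dots,T$ telescopes to
$$\frac{(W_1-W_0)-(W_{T+1}-W_T)}{Th}+\frac{4\Delta}h.$$
Since $0\le W_{m+1}-W_m\le h$, this is at most $2/T$. ∎

*Proof of Theorem 2, part 3.* Let $\hat{\mathbf a}$ be the actions taken, and let $\mathbf a$ be the profile of one good plan. Each $\hat a_i$ belongs to a good plan, so
$$\delta_i:=\|p_{\hat a_i}-p_{a_i}\|_1\le\sum_x\lambda_{ix}.$$
All penalties satisfy $|F_{ij}(x)|\le4\Gamma^5+\kappa+Th\le6\Gamma^5$. As $\hat a_i$ is a best response, $c(\hat a_i)\le c(a_i)+6\Gamma^5\delta_i$. Changing the distributions one at a time changes the expected loss by at most $\sum_i\delta_i$. Thus
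$$SC(\hat{\mathbf a})\le SC(\mathbf a)+7\Gamma^5\sum_{i,x}\lambda_{ix}\le W(0)+nTh+2\Delta+7\Gamma^5\sum_{i,x}\lambda_{ix}.$$
Here $nTh=\eta/4$ and $2\Delta\le\eta/8$. By Proposition 4, the last term has expectation at most $\eta/4$. So $E[SC]\le W(0)+\eta$.

Proposition 1 gives $W(0)\le OPT+\varepsilon$. For the second bound, use Example 2. Give each agent selected by DR-VCG her best response there, and label her with her commitment, rounded up and capped at $M$. Give the others label $0$ and a free action. This plan shows that $W(0)\le SB^*$. ∎

*Proof of Theorem 2, part 4.* The utility of $i$ is $H_i-\min\Phi$, and Proposition 3(b) gives $\min\Phi\ge OPT-\Delta$.

To bound $H_i$, take any profile $\mathbf a_{-i}$, and give $i$ a fictitious free action with $X_i\equiv0$. Propositions 1 and 3(a) yield an index $j\in J_i$ with label $\bot$ and
$$D_{ij}+F_{ij}(0)\le SC(\mathbf a_{-i})+\varepsilon+\eta/4+\Delta.$$
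Since $A(\bot,x)=I$, the function $F_{ij}$ varies by at most $Th+2\kappa\le\eta/4+\Delta$. So $H_i\le OPT_{-i}+\varepsilon+\eta/2+2\Delta$, and the claim follows from $3\Delta\le\eta/2$. ∎

For the threshold loss with $V=f$, part 3 bounds the failure probability by
$$\min\{OPT/f+\varepsilon,\ SB^*/f\}+\eta.$$

**Example 3.** Each of $n$ agents reduces one unit with probability $0.9$ at no cost, and $M=0.8n\ge10$. Any fixed-penalty contracts have $SB^*\ge f$, so the earlier bound is vacuous. By Hoeffding's inequality, ours is at most $e^{-n/50}+\varepsilon+\eta$.

### 4.3 Fallback options

**Proposition 5.** *Suppose that the grid can secure all $M$ units in advance at cost $R>0$. For fixed $\delta,\gamma\in(0,1)$, there is a mechanism, polynomial in $n$ and $M$, that satisfies part 2 of Theorem 2 and has the following guarantees with honest agents.*

1. *It misses the target with probability at most $\delta$, over its coins and the reductions.*
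2. *If some action profile costs $c$ and fails with probability at most $\gamma\delta$, its expected preparation and fallback cost is at most $c+3\gamma R$.*

*Proof.* Following Meir et al., the grid simulates the fallback as an honest virtual agent. Use the threshold loss with $V=2R/\delta$, and take $\varepsilon,\eta\le\gamma\delta/4$. Part 3 gives
$$E[\text{cost}]+V\Pr[\text{failure}]\le OPT+\gamma R.$$
The first claim follows from $OPT\le R$, and the second from $OPT\le c+2\gamma R$. ∎

## 5 DR-VCG vs. DR-Menu

In this section there are two agents, the loss is the threshold loss, and there is no fallback supply. An agent without a contract is treated as holding $F\equiv0$. Her reduction still counts, which can only help the mechanism.

**Theorem 6.** *Consider a deterministic truthful mechanism that assigns contracts from a fixed finite set, with arbitrary rewards. On some instance of Example 1 it has $SC>OPT+V/1000$, however the agents break ties. This holds even if agents report their full types and computation is unlimited.*

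The proof is in Appendix A.3. It is in the spirit of the fact that subharmonic functions with finitely many gradients are convex [Bergkvist and Rullgård, 2002]. The theorem covers DR-VCG with every finite set of contracts. Drawing that set at random does not help enough.

**Proposition 7.** *Consider rules that choose, from a fixed finite family of contract pairs, one that minimizes the sum of bids plus a constant depending on the pair. Every lottery over such rules has $E[SC]\ge OPT+V/39$ on some instance of Example 1.*

*Proof.* Under one rule, honest actions minimize total cost plus a function $G$ of the two success probabilities. This $G$ is a minimum of affine functions, hence concave. Consider three instances: $p=(\frac12,\frac12)$ with $c_1=c_2=\frac1{12}$, and $p=(1,0)$ or $p=(0,1)$ with $c_1=c_2=\frac1{13}$.

Unless both agents work in the first instance, its error is at least $\frac1{12}$. If both work, then $G(\frac12,\frac12)\le G(0,0)-\frac16$. By concavity, $G(1,0)$ or $G(0,1)$ satisfies the same bound. Since $\frac2{13}<\frac16$, someone works in that instance, although the target is unreachable there.

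Each rule thus errs by at least $\frac1{13}$ on one of the three instances. Averaging gives the claim. ∎

The last result explains the form of the guarantee in Theorem 2.

**Proposition 8.** *Let $M=kb$ for positive integers $k,b$. Suppose that a mechanism fixes at most $\frac12(b/4)^{k/2}$ contracts, counting $F\equiv0$, possibly at random but before seeing the types. Even if it then learns the types, it has $E[SC]\ge OPT+V/(16k)$ on some instance, and $E[SC]\ge\frac{25}{24}OPT>0$ on some instance.*

The proof is in Appendix A.4. So for fixed small $\varepsilon$, additive error $\varepsilon V$ needs $M^{\Omega(1/\varepsilon)}$ contracts. Taking $b=16$, a ratio below $25/24$ needs $2^{\Omega(M)}$ contracts.

## 6 Discussion

With independent reductions, bids on polynomially many individual contracts suffice to come within $\varepsilon V$ of the first best in dominant strategies. Randomization is necessary for this.

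The result is theoretical. The exponent of the running time is large, and the penalties may be large and non-monotone. As in DR-VCG, individual rationality holds in expectation over the agent's reduction. We approximate social cost and bound each agent's profit, but do not minimize the grid's payments. It remains open whether the guarantee can be reached with monotone penalties, or with an exponent linear in $1/\varepsilon$.

## A Proofs

### A.1 Certificates (Proposition 1)

We use the following inequality of Esseen [1968]. There is an absolute constant $C_0$ such that, for independent $X_i$ with independent copies $X_i'$, and any $t>0$,
$$\sup_z\Pr\Big[z\le\sum_iX_i\le z+t\Big]\le C_0\Big(\sum_iE\min\{1,(X_i-X_i')^2/t^2\}\Big)^{-1/2}.\tag{1}$$

It suffices to prove the proposition with error $6\varepsilon$. Put
$$K=\Big\lceil\frac{32C_0^2}{\varepsilon^2}\Big\rceil,\quad w=\Big\lceil\sqrt{\frac{K+1}{\varepsilon}}\Big\rceil,\quad r=\Big\lceil\frac{4w}{\varepsilon}\Big\rceil,\quad \beta=\frac{\varepsilon}{3K(2w+1)}.$$
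Extend $L$ to the reals by
$$L(s)=\sum_{m=0}^{M-1}\big(L(m)-L(m+1)\big)\mathbf 1[s\le m].$$
The weights are nonnegative and sum to at most $1$.

**Construction.** There is one certificate for each choice of:

- integers $b\in[0,nM]$ and $\mu\in[-n,n]$;
- a power of two $t\in[\frac14,2nM]$;
- a set $G\subseteq\{0,\dots,nM\}$ that contains $0$ and $b$, with $|G|\le(K/\beta+1)(1/\beta+1)+1$.

This gives $(2nM)^{\mathrm{poly}(1/\varepsilon)}$ certificates.

For valid labels other than $\bot$, write $x_i-\ell_i=Y_i+ts_i$, where $Y_i=(x_i-\ell_i)\mathbf 1[|x_i-\ell_i|>t]$. Then $|s_i|\le1$. Put
$$U_i=b+Y_1+\dots+Y_i,\qquad Z=\sum_is_i-\mu.$$
The total reduction is $S=U_n+t(\mu+Z)$. Each agent contributes either her label or her reduction to $U_i$, so $0\le U_i\le nM$.

Let $\hat U_0=b$, and let $\hat U_i$ be the largest point of $G$ that is at most $\max\{0,\hat U_{i-1}+Y_i\}$. By induction, $\hat U_i\le U_i$.

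For $m\in G$, take the $4w$-periodic function of $z$ that equals $L(m+t(\mu+z-\frac12))$ on $[-2w,2w)$. Let $P_m$ be its convolution with the Fejér probability density
$$\frac1{4wr}\left(\frac{\sin(\pi rz/4w)}{\sin(\pi z/4w)}\right)^2,\qquad|z|\le2w.$$
Then $P_m$ is a trigonometric polynomial of degree below $r$ with values in $[0,1]$. The density is at most $w/(rz^2)$, so its mass outside $[-\frac12,\frac12]$ is at most $4w/r\le\varepsilon$. Since $L$ is monotone, for $|z|\le w$ we have
$$L(m+t(\mu+z))-\varepsilon\le P_m(z)\le L(m+t(\mu+z-1))+\varepsilon.\tag{2}$$

Define
$$g=\varepsilon+Z^2/w^2+P_{\hat U_n}(Z).$$
If $|Z|>w$, then $g\ge1$. Otherwise, (2) and $\hat U_n\le U_n$ give $g\ge L(S)$.

**Matrix form.** Read the agents in order, starting from $(\hat U,Z)=(b,-\mu)$. Keep the row vector that lists $1,Z,Z^2$ and
$$\mathbf 1[\hat U=m]\cos\frac{\pi kZ}{2w},\qquad \mathbf 1[\hat U=m]\sin\frac{\pi kZ}{2w}\qquad(m\in G,\ 0\le k<r).$$
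Its length is $2r|G|+3=\mathrm{poly}(1/\varepsilon)$. Reading an agent applies a linear map $A(\ell_i,x_i)$ to this vector. The value $g$ is a linear function of the final vector, with coefficients at most $2$ in absolute value.

A product of at most $n$ such maps applies a function to $\hat U$ and shifts $Z$ by at most $n$. So its entries, like those of $u$, are at most $2n^2$ in absolute value. This gives (C2). All entries are rationals, sines, cosines, or scaled Fourier coefficients of explicit step functions, and can be computed as claimed.

Finally, $A(0,0)=I$. So label $\bot$ acts like label $0$ with reduction $0$, and (C1) extends to it by monotonicity of $L$.

**Choice of parameters.** Given the $X_i$, let $\ell_i$ be an integer median of $X_i$, and let $b=\sum_i\ell_i$. If $X_i\equiv0$, replacing her label $0$ by $\bot$ changes nothing. Define
$$\Lambda(t)=\sum_iE\min\{1,(X_i-\ell_i)^2/t^2\}.$$
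Let $t\ge\frac14$ be the least power of two with $\Lambda(t)\le K$. Then $t\le2nM$. Let $\mu$ be an integer nearest to $E\sum_is_i$. By independence, $EZ^2\le K+1$, so
$$\Pr[|Z|>w]\le EZ^2/w^2\le\varepsilon.\tag{3}$$

We claim that
$$E[L(S-2t)]\le E[L(S)]+\varepsilon.\tag{4}$$
If $t=\frac14$, then $L(S-2t)=L(S)$ because $S$ is an integer. Otherwise, $\Lambda(t)\ge\Lambda(t/2)/4>K/4$. Since $\ell_i$ is a median, $\Pr[|X_i-X_i'|\ge z]\ge\frac12\Pr[|X_i-\ell_i|\ge z]$ for all $z>0$. Hence the sum in (1) exceeds $K/8$. Thus $S$ falls in any given interval of length $2t$ with probability at most $2C_0\sqrt{8/K}\le\varepsilon$. Applying this to each threshold in the formula for $L$ proves (4).

To choose $G$, define nonincreasing functions with values in $[0,1]$ by
$$\Psi(m)=\frac1{2w+1}\sum_{z=-w}^wL(m+t(\mu+z-1)),\qquad \phi_i(m)=E\Psi(m+Y_{i+1}+\dots+Y_n).$$
Let $\rho_i=\Pr[Y_i\ne0]$, so that $\sum_i\rho_i\le K$. Group the agents by the value of $\lfloor(\rho_1+\dots+\rho_i)/\beta\rfloor$. There are at most $K/\beta+1$ groups, and within a group the functions $\phi_i$ differ by at most $\beta$ everywhere.

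For one $i$ in each group, put in $G$ the least point of each level set of $\lfloor\phi_i/\beta\rfloor$ on $\{0,\dots,nM\}$. Add $b$. This set contains $0$ and has the permitted size. Rounding a point of $\{0,\dots,nM\}$ down to $G$ raises each of $\phi_1,\dots,\phi_n$ by at most $3\beta$.

No rounding occurs when $Y_i=0$, and taking the maximum with $0$ cannot raise $\phi_i$. Therefore
$$\phi_i(\hat U_i)\le\phi_i(\hat U_{i-1}+Y_i)+3\beta\,\mathbf 1[Y_i\ne0].$$
By independence, the first term on the right has expectation $E\phi_{i-1}(\hat U_{i-1})$. Summing over $i$ gives
$$E\Psi(\hat U_n)-E\Psi(U_n)\le3\beta K=\varepsilon/(2w+1).\tag{5}$$

**Accuracy.** Suppose that $|Z|\le w$. Since $\hat U_n\le U_n$, every summand of $\Psi(\hat U_n)-\Psi(U_n)$ is nonnegative. Using (2) and the summand $z=\lfloor Z\rfloor$,
$$\begin{aligned}P_{\hat U_n}(Z)&\le\varepsilon+L\big(\hat U_n+t(\mu+\lfloor Z\rfloor-1)\big)\\&\le\varepsilon+L(S-2t)+(2w+1)\big(\Psi(\hat U_n)-\Psi(U_n)\big).\end{aligned}$$
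When $|Z|>w$, we use $P_{\hat U_n}(Z)\le1$. By (3), (4) and (5), $E[P_{\hat U_n}(Z)]\le E[L(S)]+4\varepsilon$. Hence $E[g]\le E[L(S)]+6\varepsilon$. ∎

### A.2 Menus (Proposition 3)

Suppose that a scenario leads to $j$. Each of $\sigma,\sigma'$ is within $n\Gamma\kappa$ of its unrounded value, whose norm is at most $\Gamma^2$. With $A_i=A(\ell_i,p_a)$, it follows that
$$|f_j(p_a)-uA_1\cdots A_nv|\le3n\Gamma^4\kappa+\kappa\le4n\Gamma^4\kappa.\tag{6}$$

**(a)** Write $p_k=p_{a_k}$. By Carathéodory's theorem in $\mathbb R^{d^2}$, a distribution with at most $d^2+1$ atoms gives the same matrix $A(\ell_k,p_k)$. Round its probabilities up or down, keeping their sum equal to $1$. This yields a test distribution $q_k$ with $\|A(\ell_k,q_k)-A(\ell_k,p_k)\|\le\kappa$.

For $k\ne i$ and every index $j'=(\theta,\ell_k,\cdot,\cdot)$, truthful bidding gives
$$\begin{aligned}B_{kj'}-f_{j'}(q_k)&\le c(a_k)+\xi_k(p_k)+f_{j'}(p_k)-f_{j'}(q_k)\\&\le c(a_k)+\xi_k(p_k)+6\Gamma^4\kappa.\end{aligned}$$
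So $\hat c_k(\theta,\ell_k,q_k)$ obeys the same bound.

Let $j$ be the index to which this scenario leads. Replacing one $q_k$ by $p_k$ in the product in (6) changes it by at most $\Gamma^4\kappa$. Adding the errors,
$$\Phi(j,a)\le\mathrm{val}_\xi(\pi)+(6+4+1)n\Gamma^4\kappa\le\mathrm{val}_\xi(\pi)+\Delta.$$

**(b)** Take a cheapest scenario leading to $j$, and write $\hat c_k=\hat c_k(\theta,\ell_k,q_k)$. By (6), the expression
$$\sum_{k\ne i}\hat c_k+c(a)+\xi_i(p_a)+uA_1\cdots A_nv\tag{7}$$
is at most $\Phi(j,a)+4n\Gamma^4\kappa$.

Treat the agents $k\ne i$ one at a time. Let $z=uA_1\cdots A_{k-1}$ and $z'=A_{k+1}\cdots A_nv$, using the current matrices. Both have norm at most $\Gamma^2$. So $j'=(\theta,\ell_k,[z],[z'])$ is an index, and
$$|f_{j'}(x)-zA(\ell_k,x)z'|\le4\Gamma^3\kappa\quad\text{for all }x.$$
Let $a_k$ be a best response to $F_{kj'}$. By the definition of $\hat c_k$,
$$\hat c_k+f_{j'}(q_k)\ge B_{kj'}=c(a_k)+\xi_k(p_{a_k})+f_{j'}(p_{a_k}).$$
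Now replace $\hat c_k$ by $c(a_k)+\xi_k(p_{a_k})$, and replace $A_k$ by $A(\ell_k,p_{a_k})$. By the last two displays, this raises (7) by at most $8\Gamma^3\kappa$.

After all replacements, (7) is the value of a plan with $a_i=a$. It is at most $\Phi(j,a)+12n\Gamma^4\kappa=\Phi(j,a)+\Delta$. ∎

### A.3 Deterministic mechanisms (Theorem 6)

Let $\varepsilon=1/1000$. Suppose that on every instance some best responses give $SC\le OPT+\varepsilon$, and fix such responses. Let $\Omega$ be the open set of instances $z=(c_1,p_1,c_2,p_2)$ with $c_i>\varepsilon$ and $0<p_i<1$.

On $\Omega$, either both agents work or both idle, since a lone worker gives $SC=1+c_i>OPT+\varepsilon$. Let $R\subseteq\Omega$ be the set where both work, and put $\varphi=c_1+c_2-p_1p_2$. Comparing the two profiles shows that
$$\Omega\cap\{\varphi<-\varepsilon\}\subseteq R\subseteq\{\varphi\le\varepsilon\}.\tag{8}$$
In particular, the closure $\bar R$ is compact. Let $\mathcal S$ be the finite set of values $F(0)-F(1)$ over the contracts. Let $e_i(s)$ be the direction that raises $p_i$ by $1$ and $c_i$ by $s$.

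**Claim.** *For each $z\in\bar R\cap\Omega$ and each $i$, there is $s\in\mathcal S$ such that every point $z+\tau e_i(s)$ in $\Omega$ belongs to $\bar R$.*

First let $z\in R$. Suppose that $i$ gets reward $r$ and contract $F$, and put $s=F(0)-F(1)$. Her utility is $r-F(0)+sp_i-c_i$.

Change only her type, staying in $\Omega$, so that $sp_i-c_i$ strictly increases. The new type can imitate the old one, so her utility is strictly higher than the old type's. If she idled, the old type could obtain that higher utility by imitating her and idling, contrary to truthfulness. So she works, and the new instance is in $R$. Taking limits proves the claim for $z\in R$.

For $z\in\bar R\cap\Omega$, approach $z$ by points of $R$ that share the same $s$. This is possible because $\mathcal S$ is finite, and the claim follows because $\Omega$ is open.

Now let $z^*$ maximize
$$\psi=\varphi-\tfrac18\big((p_1-\tfrac12)^2+(p_2-\tfrac12)^2+(c_1-c_2)^2\big)$$
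over $\bar R$. By (8), the point with $p_i=\frac12$ and $c_i=\frac18-\frac\varepsilon2$ is in $\bar R$, so $\psi(z^*)\ge-\varepsilon$. Hence at $z^*$ we have $\varphi\ge-\varepsilon$, and the three squares sum to at most $16\varepsilon<0.127^2$. It follows that $0.373<p_i<0.627$, that $c_1+c_2>0.138$, and that $c_i>0.005$. So $z^*\in\Omega$.

The derivative of $\psi$ at $z^*$ along $e_1(s)$ is
$$s\Big(1-\frac{c_1-c_2}4\Big)-\Big(p_2+\frac{p_1-1/2}4\Big).$$
By the bounds above, it vanishes for exactly one value $s_1$, and $s_1\in(0,1)$. Define $s_2\in(0,1)$ symmetrically. By maximality, the slope given by the claim for agent 1 at $z^*$ must be $s_1$. So $z_\tau=z^*+\tau e_1(s_1)\in\bar R$ for all small $\tau$.

Apply the claim to agent 2 at $z_\tau$. Along some sequence of nonzero $\tau\to0$, it gives the same slope $s$. In the limit, $\bar R$ contains a segment in direction $e_2(s)$ with $z^*$ in its interior. Maximality forces $s=s_2$.

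Thus $z^*+\tau e_1(s_1)-\tau e_2(s_2)\in\bar R$ for some $\tau\ne0$. The function $\psi$ is quadratic, and its first-order change in this direction vanishes. So its value at this point exceeds $\psi(z^*)$ by
$$\tau^2\Big(1-\frac{2+(s_1+s_2)^2}8\Big)\ge\frac{\tau^2}4>0,$$
a contradiction. ∎

### A.4 The number of contracts (Proposition 8)

Take positive probability vectors $\alpha,\nu$ on $\{1,\dots,k\}$ such that $\alpha_m\nu_m=\omega$ is the same for all $m$. Choose $x_m\in\{(m-1)b+1,\dots,mb\}$ independently and uniformly.

Agent 2 has a single free action, which reduces $M-x_m$ with probability $\nu_m$. An action of agent 1 is a vector $y$ with $y_m\in\{(m-1)b,\dots,mb\}$. It reduces $y_m$ with probability $\alpha_m$. Its cost is a sum over coordinates, where coordinate $m$ costs $0$ if $y_m<x_m$, costs $\omega/2$ if $y_m=x_m$, and costs $3\omega/4$ if $y_m>x_m$.

If the agents draw $m$ and $m'$ respectively, the target is missed exactly when $y_m<x_{m'}$. This always happens for $m<m'$, and never for $m>m'$. So the social cost is $\sum_{m<m'}\alpha_m\nu_{m'}$ plus one term per coordinate, equal to $\omega$, $\omega/2$ or $3\omega/4$ in the three cases. The optimum is $y=x$, its value does not depend on $x$, and each wrong coordinate adds at least $\omega/4$.

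Fix a contract $F$. A best response optimizes each coordinate separately. Suppose that $y_m=x_m$ is optimal both when $x_m=z$ and when $x_m=z'>z$. The first case gives $\alpha_m(F(z)-F(z'))\le\omega/4$, and the second gives $\alpha_m(F(z)-F(z'))\ge\omega/2$. This is impossible, so $F$ can induce a correct coordinate $m$ for at most one value of $x_m$.

Hence $F$ can induce $k/2$ or more correct coordinates with probability at most $2^kb^{-k/2}$. By a union bound, with probability at least $\frac12$ no published contract can do so. The expected excess over $OPT$ is therefore at least
$$\frac12\cdot\frac k2\cdot\frac\omega4=\frac{k\omega}{16}.$$
This holds for each set of contracts, so it holds for some fixed $x$ in expectation over the mechanism's coins.

Uniform $\alpha$ and $\nu$ have $\omega=1/k^2$, which gives the additive bound. For $\alpha_m\propto2^m$ and $\nu_m\propto2^{-m}$, we have $\sum_{m'>m}\nu_{m'}\le\nu_m$. Then $0<OPT\le\frac32k\omega$, which gives the ratio $25/24$. ∎
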